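# Dropout Resilient Over-The-Air Aggregation: Capacity With Stragglers and Server Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air aggregation delivers the sum of $K$ client updates in a number of channel uses that does not grow with $K$, provided that every client is heard. In practice, deep fades and stragglers remove a random set of clients from each transmission. The best rate at which the complete sum can still be recovered has been open even for two clients. In this work, we study this rate for arbitrary codes when the server can broadcast everything it observes. We regard a partial aggregate as an inexact version of the full one, and show that its error is itself distributed as the aggregate of a smaller population. If clients drop out independently with probability $\delta$, this recursion proves that the capacity is $\Theta(1/\ln K)$, whereas the cut-set bound is $1-\delta$. For $\delta\le1/2$ and every $K$, retransmitting only the missing contributions is optimal within a factor $(1+\delta)/(1-\delta)$. We also determine the exact two-client capacity for every dropout distribution. In particular, the feedback capacity of the erasure multiple access channel of Khisti, Hern and Narayanan equals $1/(1+2\varepsilon)$.

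## I. Introduction

Federated learning (FL) over wireless networks repeatedly requires the sum of updates held by many clients. Since a multiple access channel (MAC) adds the signals transmitted over it, this sum can be computed in the air. When all clients are heard and the channel is linear over a finite field, a common linear code attains the computation capacity, which is independent of the number of clients [1], [2].

However, a client may be silenced by a deep fade or may miss its deadline. Shaban, Shah and Prasad [3] handle such events in their RoCo-FL framework by treating them as *inexactness*. Partial work is retained, clients transmit differences from the last broadcast, and outages are analyzed as random partial participation, measured against the full-participation aggregate. Their concern is the convergence of training. They do not ask how many channel uses are needed to remove the inexactness.

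This question was posed for two clients by Khisti, Hern and Narayanan [4]. Their binary channel delivers the first input with probability $\varepsilon$, the second with probability $\varepsilon$, and the sum otherwise. With delayed state feedback, they achieved the rate $1/(1+2\varepsilon)$, against the cut-set bound $1-\varepsilon$. They improved on the cut-set bound only without feedback. Recent converses for computation address other obstructions, such as interference between receivers [5] and the geometry of the demand [6]. To the best of our knowledge, the gap in [4] has not been closed, and no converse has ruled out a constant rate for arbitrarily many clients with feedback.

### A. Contributions

We develop a converse technique for the random partial participation considered in [3], and obtain the following results.

- **The cost of dropouts for many clients:** We characterize the capacity within a factor $(1+\delta)/(1-\delta)$ for any number of clients with independent dropout probabilities at most $\delta\le1/2$. For equal probabilities, the capacity decays as $1/\ln K$.
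- **Exact capacities:** We close the gap in [4], for every two-client dropout distribution. We also find the capacity for every $K$ when each slot has at most one, uniformly chosen, straggler, which occurs with probability at most $1-1/K$.
- **Extension to fading:** We show that the many-client bounds also govern the high-SNR rate of a Gaussian uplink with threshold-based participation and state feedback.

The novelty lies in the converses. Our scheme is ordinary retransmission combined with the two-phase method of [4]. Replacing an output by a statistically equivalent one is a known device for channels with delayed state information [7], [8], and a harmonic number also appears in the broadcast problem of [9]. We further use the rectangle property of interactive protocols [10] and an inequality of Han's type [11].

**Table I. Comparison with earlier bounds.** The quantity $M$ is defined in (2).

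| Setting | Achievable rate | Earlier converse | This work |
|---|---|---|---|
| Channel of [4], feedback | $1/(1+2\varepsilon)$ | $1-\varepsilon$ | $C=1/(1+2\varepsilon)$ |
| Channel of [4], no feedback, $\varepsilon<1/4$ | $1-2\varepsilon$ | $1-4\varepsilon/3$ | $C\le1/(1+2\varepsilon)$ |
| $K$ clients, feedback, $\delta\le1/2$ | $1/M$ | $1-\delta$ | $C\le\frac{1+\delta}{1-\delta}\cdot\frac1M$ |

Section II describes the model and the algorithm. Sections III and IV state the capacity results, Section V evaluates them, and Section VI concludes. All proofs are in the Appendix.

## II. Problem Statement and Proposed Algorithm

Client $k\in[K]$ holds a quantized update $\theta_k$. The updates are independent and uniform on $\mathbb F_q^d$, and the server wants $\bar\theta=\sum_k\theta_k$. In slot $t\in[T]$, client $k$ transmits $x_k^t\in\mathbb F_q$, and the server receives

$$y^t=\sum_{k\in\mathcal S^t}x_k^t. \tag{1}$$

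The participating sets $\mathcal S^t\subseteq[K]$ are i.i.d. and independent of the updates. Since $q$ is an arbitrary prime power, a symbol may represent a whole packet.

The server observes $(y^t,\mathcal S^t)$ and broadcasts both without error. Hence, $x_k^t$ is an arbitrary function of $(\theta_k,y^{<t},\mathcal S^{<t})$. The capacity $C$ is the supremum of the limits of $d/T$ over sequences of codes that recover $\bar\theta$ with vanishing error probability. Shared randomness is allowed. It can be fixed to its best value, so the converses need only treat deterministic codes.

### A. Handling Stragglers

The following notion is the counterpart, for the channel (1), of the deviation from full participation analyzed in [3].

**Definition 1 (Inexact aggregate).** The *ideal aggregate* in slot $t$ is $z^t=\sum_{k=1}^Kx_k^t$. The *inexactness* of $y^t$ is $z^t-y^t=\sum_{k\notin\mathcal S^t}x_k^t$.

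Suppose that each client drops out independently with probability $\delta\le1/2$, and let $B$ contain each client with probability $\delta/(1-\delta)$. Then the set of clients who are *not heard* has the same distribution as the set of members of $B$ who *are heard*. Thus the inexactness looks like the channel output of the smaller population $B$. A successful code must deliver the sum of that population too, which leads to a recursion.

### B. Problem Formulation in the Presence of Fading

In [3], a client inverts its channel when the fading magnitude exceeds a threshold, and otherwise remains silent. After normalization, this gives the real-valued channel

$$y^t=\sum_{k\in\mathcal S^t}x_k^t+w^t,\qquad w^t\sim\mathcal N(0,1).$$

Such a client knows whether it will be heard in the current slot. This knowledge is covered by our model, since we may define $x_k^t$ as the symbol that the client would send if heard.

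For this channel, we assume that only $\mathcal S^t$ is broadcast and that $\sum_t(x_k^t)^2\le TP$ always holds. Let $C_G(P)$ be the supremum of the achievable values of $d\log_2q/T$, where the designer chooses $q$.

### C. Proposed Algorithm: Residual Aggregation

Algorithm 1 retains every partial aggregate and requests only what is missing. It uses no feedback other than the sets $\mathcal S^t$.

**Algorithm 1: Residual aggregation with tolerance $\omega\in\{0,1\}$**

1. For each coordinate $i\in[d]$, initialize $\mathcal R=[K]$ and repeat the following while $|\mathcal R|>\omega$.
   - **Client-side:** Clients in $\mathcal R$ transmit coordinate $i$, and the others transmit zero.
   - **Server-side:** Add $y^t$ to the running total of coordinate $i$, and broadcast $\mathcal R\leftarrow\mathcal R\setminus\mathcal S^t$.
2. If $\omega=1$, each client transmits uniformly random linear combinations of the coordinates that it still owes. The server solves for these coordinates and completes the totals.

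## III. Capacity Analysis: Independent Dropouts

Throughout this section we use the following assumption.

**Assumption 1.** Client $k$ is absent from $\mathcal S^t$ with probability $\delta_k\in(0,1)$, independently of the other clients.

The expected number of slots until every client has been heard once is

$$M=\sum_{i=0}^\infty\Big(1-\prod_{k=1}^K(1-\delta_k^i)\Big). \tag{2}$$

Boldface letters denote length-$T$ sequences, and **all entropies are conditioned on $(\mathcal S^1,\dots,\mathcal S^T)$** and taken to base $q$. For $A\subseteq[K]$, write $\theta_A=(\theta_k)_{k\in A}$. Let $H_A$ and $I_A$ denote entropy and mutual information with additional conditioning on $\theta_{A^c}$. For a given code, define

$$r(A)=H_A(\mathbf y),\qquad \xi=H(\bar\theta\mid\mathbf y),\qquad \nu=d-\xi .$$

Here $r(A)$ is the load that the clients in $A$ place on the uplink, and $\nu$ is the information delivered about the sum. Before stating the capacity bounds, we give the recursion for the load.

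**Lemma 1.** Suppose that all $\delta_k\le1/2$, and let $O=(\mathbf y,\mathbf z,\bar\theta)$. Fix $A\subseteq[K]$, and let $B$ contain each $k\in A$ independently with probability $\beta_k=\delta_k/(1-\delta_k)$. Every code satisfies

$$r(A)\ge\nu\,\mathbb 1\{A\ne\emptyset\}+\mathbb E_B\big[r(B)-I_A(\theta_B;O)\big]. \tag{3}$$

If $q=2$, then (3) also holds with $O=(\mathbf y,\bar\theta)$.

### A. Capacity under Heterogeneous and Equal Dropout Probabilities

**Theorem 1 (Heterogeneous clients).** Let $\delta=\max_k\delta_k\le1/2$. For every $K$ and $q$,

$$\frac1M\le C\le\frac{1+\delta}{1-\delta}\cdot\frac1M .$$

The lower bound is achieved by Algorithm 1 with $\omega=0$, and holds without the restriction on $\delta$.

The factor in Theorem 1 does not depend on $K$. It limits the combined benefit of coding across coordinates, nonlinear encoding, and cooperation through the broadcast. For equal probabilities and large $K$, a sharper bound is available.

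**Theorem 2 (Equal dropout probabilities).** Let $\delta_k=\delta<1/2$ for all $k$, and let $L_K=\sum_{i=1}^K1/i$. Then

$$\frac{\ln(1/\delta)}{L_K+\ln(1/\delta)}\le C\le\frac{\ln(1/\delta)+c(\delta)}{L_K},\qquad c(\delta)=\ln\frac{(1-\delta)^3}{(1-2\delta)^2}.$$

For $q=2$, we may replace $c(\delta)$ by $\ln\frac{(1-\delta)^2}{1-2\delta}=\delta^2+O(\delta^3)$.

**Corollary 1 (Large networks).** Let $\delta_k=\delta$ and $K\to\infty$.

1. For every fixed $\delta\in(0,1)$, we have $C=\Theta(1/\ln K)$.
2. If $\delta=K^{-a}$ with $a>0$ and $1/a$ not an integer, then $C\to1/\lceil1/a\rceil$.

**System-level implication:** No protocol with a fixed dropout probability can aggregate exactly at a cost independent of the network size. To keep the cost bounded, the dropout probability must decrease polynomially in $K$.

**Corollary 2 (Fading).** Fix $K$ and the probabilities $\delta_k$, with $\max_k\delta_k\le1/2$. As $P\to\infty$, every limit point of $C_G(P)/(\frac12\log_2P)$ lies between the two bounds of Theorem 1.

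## IV. Capacity Analysis: Correlated Dropouts

We now remove Assumption 1 and obtain exact results in two settings. In both, Algorithm 1 with $\omega=1$ is optimal.

**Theorem 3 (Two clients).** Let $K=2$, and let $p_1,p_2,p_{12}$ be the probabilities that $\mathcal S^t$ equals $\{1\},\{2\},\{1,2\}$, respectively. If $p=p_1+p_2+p_{12}>0$, then for every $q$,

$$C=\min\Big\{p_1+p_{12},\;p_2+p_{12},\;\frac{p^2}{p+p_1+p_2}\Big\}.$$

The first two terms are cut-set bounds. The third accounts for the information about individual updates that the server is forced to receive. Substituting $p_1=p_2=\varepsilon$ and $p=1$ settles the feedback problem of [4].

**Corollary 3.** For $0\le\varepsilon\le1/2$, the erasure MAC of [4] has capacity $1/(1+2\varepsilon)$ with state feedback, whether or not the output is also fed back.

The same value is an upper bound without feedback. Since the rate $1-2\varepsilon$ is achievable in that case [4], the capacity without feedback is $1-2\varepsilon+O(\varepsilon^2)$.

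**Theorem 4 (A single straggler).** Let $K\ge2$ and $0\le\eta\le1-1/K$. Suppose that all clients are heard with probability $1-\eta$, and that otherwise exactly one uniformly chosen client drops out. Then $C=1/(1+\eta)$ for every $q$.

## V. Numerical Results

Table II evaluates the closed-form bounds at $\delta=0.1$, rounded outward. The cut-set bound is $0.9$ in every row.

**Table II. Capacity bounds at $\delta=0.1$.**

| $K$ | Achievable, $1/M$ | Theorem 1 | Theorem 2 | Theorem 2, $q=2$ |
|---|---|---|---|---|
| $10$ | 0.568 | 0.696 | 0.831 | 0.791 |
| $10^2$ | 0.364 | 0.447 | 0.469 | 0.447 |
| $10^4$ | 0.211 | 0.258 | 0.249 | 0.237 |
| $10^6$ | 0.148 | 0.182 | 0.170 | 0.161 |

As $K\to\infty$, the limit points of $C\ln K$ lie in $[2.302,2.433]$. For $q=2$ they lie in $[2.302,2.316]$, so the leading constant is determined to within one percent.

## VI. Conclusions

We determined the feedback capacity for computing a sum over a two-client MAC with dropouts, and established the logarithmic cost of dropouts for many clients. The converses bound the unwanted information that inexact aggregates carry to the server. They show that retaining partial aggregates and transmitting the residual is optimal in the settings of Section IV, and nearly optimal for any number of clients when independent dropouts are rare.

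**Limitations and Future Directions.** For $K\ge3$ and a fixed probability of independent dropout, we have not found the exact capacity or the exact limit of $C\ln K$. We conjecture that this limit is $\ln(1/\delta)$. Our bounds are not uniformly tight as $\delta\to1$, and the fading result concerns high SNR only. We also do not determine the exact capacity without feedback.

## VII. Appendix

### A. Preliminaries

Along a sequence of codes with $d/T\to R$ and vanishing error probability, Fano's inequality gives $\xi=o(T)$ and $\nu/T\to R$. For a fixed $B\subseteq[K]$, let

$$y_B^t=\sum_{k\in B\cap\mathcal S^t}x_k^t,$$

and abbreviate $y^t_{\{k\}}$ to $y_k^t$. The next lemma does not require Assumption 1.

**Lemma 2.** Every code satisfies

$$r(A)\ge\nu+H_A(\mathbf y\mid\bar\theta)\qquad\text{for }A\neq\emptyset, \tag{4}$$

$$I_A(\theta_B;\mathbf y,\mathbf y_B)=r(B)\qquad\text{for }B\subseteq A. \tag{5}$$

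*Proof.* If $A\ne\emptyset$, then $\bar\theta$ is independent of $\theta_{A^c}$. Hence $I_A(\bar\theta;\mathbf y)=d-H_A(\bar\theta\mid\mathbf y)\ge\nu$, which gives (4).

For (5), fix the participating sets and two sequences $\mathbf u,\mathbf v$. Run every encoder with $\mathbf u$ in place of the output feedback. By induction on $t$, the event $\{\mathbf y=\mathbf u,\ \mathbf y_B=\mathbf v\}$ occurs exactly when, in this run, the clients in $B$ contribute $\mathbf v$ and the other clients contribute $\mathbf u-\mathbf v$. The first condition involves only $\theta_B$, and the second only $\theta_{B^c}$. Thus $\theta_B$ and $\theta_{B^c}$ are independent given $(\mathbf y,\mathbf y_B)$, and

$$H_A(\theta_B\mid\mathbf y,\mathbf y_B)=H_B(\theta_B\mid\mathbf y,\mathbf y_B)=H_B(\theta_B\mid\mathbf y).$$

The last step holds because $\mathbf y_B=\mathbf y-\mathbf y_{B^c}$ is determined by $(\mathbf y,\theta_{B^c})$. Subtracting from $H_A(\theta_B)=H_B(\theta_B)$ shows that the left side of (5) equals $I_B(\theta_B;\mathbf y)=H_B(\mathbf y)$. ∎

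### B. Proof of Lemma 1

The case $A=\emptyset$ is trivial, so let $A\ne\emptyset$. Put $G^t=(y^{<t},z^t,\bar\theta)$. For a deterministic set $D\subseteq A$, define

$$\phi^t(D)=H_A\Big(\sum_{k\in D}x_k^t\,\Big|\,G^t\Big).$$

The inputs in slot $t$ and the variable $G^t$ are functions of the updates and $\mathcal S^{<t}$. They are therefore independent of the current and future participating sets.

Given $G^t$ and $\theta_{A^c}$, the inputs of the clients outside $A$ are known, as is $z^t$. Knowing $y^t$ is then equivalent to knowing the part $\sum_{k\in A\setminus\mathcal S^t}x_k^t$ of the inexactness. Averaging over $\mathcal S^t$ gives

$$H_A(y^t\mid G^t)=\mathbb E\,\phi^t(A\setminus\mathcal S^t). \tag{6}$$

Similarly, for each fixed $B\subseteq A$,

$$H_A(y_B^t\mid G^t)=\mathbb E\,\phi^t(B\cap\mathcal S^t). \tag{7}$$

When $B$ is drawn as in the lemma, $B\cap\mathcal S^t$ contains each $k\in A$ independently with probability $\beta_k(1-\delta_k)=\delta_k$. This is the distribution of $A\setminus\mathcal S^t$. Consequently,

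$$H_A(\mathbf y\mid\bar\theta)\ge\sum_tH_A(y^t\mid G^t)\ge\mathbb E_B\sum_tH_A(y_B^t\mid G^t)\ge\mathbb E_BH_A(\mathbf y_B\mid O). \tag{8}$$

The first step uses the chain rule, and the second is an equality by (6) and (7). The third holds because $G^t$ is a function of $O$.

Since $O$ contains $\mathbf y$, (5) gives

$$H_A(\mathbf y_B\mid O)\ge I_A(\theta_B;O,\mathbf y_B)-I_A(\theta_B;O)\ge r(B)-I_A(\theta_B;O).$$

Combining this with (4) and (8) proves (3).

*The binary case.* Remove $z^t$ from $G^t$ and $\mathbf z$ from $O$. Now $H_A(y^t\mid G^t)=\mathbb E\,\phi^t(A\cap\mathcal S^t)$, so (8) remains valid provided that

$$\mathbb E\,\phi^t(A\cap\mathcal S^t)\ge\mathbb E\,\phi^t(A\setminus\mathcal S^t). \tag{9}$$

Fix the values of $G^t$, $\theta_{A^c}$ and $\mathcal S^{<t}$, and let $b(D)$ be the conditional mean of $(-1)^{\sum_{k\in D}x_k^t}$. The entropy of this parity is

$$1-\sum_{i\ge1}\frac{b(D)^{2i}}{2i(2i-1)\ln2}.$$

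Let $u\in\mathbb F_2^A$ be the sum of $2i$ independent samples from the conditional distribution of the inputs. If $D$ includes each $k$ independently, then

$$\mathbb E_D\,b(D)^{2i}=\mathbb E_u\prod_{k:u_k=1}\big(1-2\Pr(k\in D)\big).$$

For $D=A\setminus\mathcal S^t$, the factors are $1-2\delta_k\ge0$. For $D=A\cap\mathcal S^t$, they have the same absolute values, so the product is no larger. Summing over $i$ and averaging over the fixed values proves (9). ∎

### C. Proofs of Theorems 1 and 2 and Corollary 1

*Achievability.* With $\omega=0$, Algorithm 1 adds each client's coordinate exactly once. A coordinate needs more than $i$ slots with probability $1-\prod_k(1-\delta_k^i)$. The durations are i.i.d. with mean $M$, so the law of large numbers gives $C\ge1/M$. For equal probabilities,

$$M\le1+\int_0^\infty\big(1-(1-\delta^s)^K\big)\,ds=1+\frac{L_K}{\ln(1/\delta)},$$

where we used $\int_0^1(1-(1-x)^K)\,dx/x=L_K$. This proves both lower bounds, for all dropout probabilities below one.

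*Monotonicity.* Decreasing the probabilities $\delta_k$ cannot decrease $C$. Indeed, the clients can simulate additional dropouts by transmitting zero in slots selected with shared randomness.

*Converse of Theorem 1.* By monotonicity, it suffices to treat the channel with dropout probabilities $\delta_k/(1+\delta_k)$. For this channel, Lemma 1 applies with $\beta_k=\delta_k$. Let $\lambda=\delta/(1-\delta)\le1$ and $g(A)=H_A(O)$. For $D\subseteq A$,

$$g(A)-g(A\setminus D)=I_A(\theta_D;O)=\sum_{k\in D}I_A\big(\theta_k;O\mid\theta_{D\cap[k-1]}\big). \tag{10}$$

Because the updates are independent, each summand can only increase when further clients other than $k$ are added to its conditioning set.

Let $B'$ have the distribution of $A\setminus B$. A set with the distribution of $B$ is obtained by retaining each $k\in B'$ with probability $\beta_k/(1-\beta_k)\le\lambda$. Applying (10) to these two nested sets yields

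$$\mathbb E\,I_A(\theta_B;O)\le\lambda\,\mathbb E\,I_A(\theta_{B'};O)=\lambda\big(g(A)-\mathbb E\,g(B)\big).$$

By (3), the nonnegative function $\Phi=r+\lambda g$ therefore satisfies

$$\Phi(A)\ge\nu\,\mathbb 1\{A\ne\emptyset\}+\mathbb E\,\Phi(B).$$

Iterate this inequality from $A=[K]$. After $i$ steps, each client $k$ remains independently with probability $\delta_k^i$. Hence, by (2),

$$\nu M\le\Phi([K])\le H(\mathbf y)+\lambda\big(H(\mathbf y)+H(\mathbf z)+\xi\big). \tag{11}$$

Since $H(\mathbf y),H(\mathbf z)\le T$, we obtain $RM\le1+2\lambda=(1+\delta)/(1-\delta)$. ∎

*Converse of Theorem 2.* Apply Lemma 1 to the given channel, with $\beta=\delta/(1-\delta)<1$. Let $A_x$ contain each client independently with probability $x$, and put $\bar r(x)=\mathbb E\,r(A_x)$ and $\bar g(x)=\mathbb E\,g(A_x)$. Both are polynomials that vanish at zero. Averaging (3) over $A=A_x$ and using (10) gives

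$$\nu\big(1-(1-x)^K\big)\le\bar r(x)-\bar r(\beta x)+\bar g(x)-\bar g\big((1-\beta)x\big).$$

Divide by $x$ and integrate over $(0,1)$. A change of variables yields

$$\nu L_K\le\int_\beta^1\frac{\bar r(x)}x\,dx+\int_{1-\beta}^1\frac{\bar g(x)}x\,dx\le T\ln\frac1\beta+(2T+\xi)\ln\frac1{1-\beta}.$$

Substituting for $\beta$ gives the stated bound. For $q=2$, the choice $O=(\mathbf y,\bar\theta)$ replaces $2T+\xi$ by $T+\xi$, which gives the improved constant. ∎

*Proof of Corollary 1.* For the first claim, use the lower bound above. For the upper bound, use monotonicity and apply Theorem 2 at $\min\{\delta,1/4\}$.

For the second claim, each of the $\lceil1/a\rceil$ terms of (2) with $ai<1$ tends to one. The remaining terms sum to at most $\sum_{i>1/a}K^{1-ai}$, which tends to zero. Since $\delta\to0$, Theorem 1 gives the result. ∎

### D. Proof of Corollary 2

*Converse.* Here entropies are in bits. As in Section VII-C, first reduce the dropout probabilities to $\delta_k/(1+\delta_k)$. Replace each input by $\lfloor x_k^t\rfloor$, and let $\tilde{\mathbf y},\tilde{\mathbf z}$ be the corresponding noiseless partial and ideal aggregates. Since only the participating sets are fed back, this defines a code for (1) over $\mathbb Z$.

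The derivation of (11) uses only the group structure of the input alphabet. It therefore applies to this code, with $\xi=H(\bar\theta\mid\tilde{\mathbf y})$ and $\nu=d\log_2q-\xi$.

Both integer sequences have average power at most $2K^2(P+1)$. An integer variable with second moment $v$ has entropy at most $\frac12\log_2(2\pi e(v+1/12))$. By concavity,

$$H(\tilde{\mathbf y}),\,H(\tilde{\mathbf z})\le T\big(\tfrac12\log_2P+O_K(1)\big).$$

Moreover, $y^t-\tilde y^t$ is the sum of $w^t$ and an independent variable in $[0,K]$. With $h$ denoting differential entropy,

$$\xi\le H(\bar\theta\mid\mathbf y)+h(\mathbf y-\tilde{\mathbf y})-h(\mathbf w)\le o(T)+\tfrac T2\log_2(1+K^2).$$

Thus (11) gives $C_G(P)\le\frac{1+2\lambda}{M}\cdot\frac12\log_2P+O_K(1)$.

*Achievability.* Let $\Delta=\ln P$. For large $P$, choose a prime $q\in[\sqrt P/(2\Delta),\sqrt P/\Delta]$. Run Algorithm 1 with $\omega=0$, sending $u\in\{0,\dots,q-1\}$ as $\Delta u$. The server rounds $y^t/\Delta$ and reduces it modulo $q$.

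The coordinate totals then suffer i.i.d. additive errors, independent of the updates. Each error is nonzero with probability at most $\pi=M\Pr(|w^t|\ge\Delta/2)$, which tends to zero.

Over an additive i.i.d. noise channel on $\mathbb F_q$, linear codes achieve every rate below $\log_2q$ minus the noise entropy [2, Lemma 1]. Here the noise entropy is at most $1+\pi\log_2q$. If all clients first apply the same such code, the sum of their codewords encodes $\bar\theta$. Hence

$$C_G(P)\ge\frac{(1-\pi)\log_2q-1}{M}=\frac{1-o(1)}M\cdot\tfrac12\log_2P.\qquad∎$$

### E. Proofs of Theorems 3 and 4

*Converses.* Equations (4) and (5), together with the independence of the updates, give

$$H(\mathbf y_1,\dots,\mathbf y_K)\ge\sum_kI(\theta_k;\mathbf y,\mathbf y_k)=\sum_kr(\{k\})\ge K\nu.$$

In this subsection, let $G^t=(y_1^{<t},\dots,y_K^{<t},\bar\theta)$, and define

$$a^t=H(y_1^t,\dots,y_K^t\mid G^t),\qquad b^t=H(y^t\mid G^t).$$

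By the chain rule and (4),

$$\sum_ta^t\ge K\nu-d,\qquad H(\mathbf y)\ge\nu+\sum_tb^t. \tag{12}$$

It remains to compare $a^t$ with $b^t$. As before, the inputs and $G^t$ are independent of $\mathcal S^t$.

For Theorem 3, let $h_1,h_2,h_+,h_{12}$ be the entropies of $x_1^t$, $x_2^t$, $z^t$ and $(x_1^t,x_2^t)$ given $G^t$. Then

$$a^t=p_1h_1+p_2h_2+p_{12}h_{12},\qquad b^t=p_1h_1+p_2h_2+p_{12}h_+.$$

Put $s=p_1+p_2$. Since $h_{12}\le h_++h_k$ for both $k$, we have $sh_{12}\le sh_++p_1h_1+p_2h_2$. Therefore

$$sa^t\le p(p_1h_1+p_2h_2)+sp_{12}h_+\le pb^t.$$

Using $H(\mathbf y)\le pT$ in (12) gives $pT\ge\nu+\frac sp(2\nu-d)$, so $R\le p^2/(p+s)$. The other two bounds follow from $\nu\le r(\{k\})\le(p_k+p_{12})T$.

For Theorem 4, let $h_+=H(z^t\mid G^t)$ and $e_k=H(z^t-x_k^t\mid G^t)$. Then

$$b^t=(1-\eta)h_++\frac\eta K\sum_ke_k.$$

All inputs are determined by $z^t$ and any $K-1$ of the variables $z^t-x_k^t$. Averaging over the omitted index gives

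$$a^t\le h_++\frac{K-1}K\sum_ke_k.$$

The hypothesis on $\eta$ is equivalent to $\eta/(K-1)\le1-\eta$, so $b^t\ge\frac\eta{K-1}a^t$. Now (12) yields $T\ge\nu+\frac\eta{K-1}(K\nu-d)$, and hence $R\le1/(1+\eta)$.

*Achievability.* Run Algorithm 1 with $\omega=1$, allotting $T_2$ slots to its second step. For a nonempty $J\subseteq[K]$, let $d_J$ be the number of coordinates owed by the clients in $J$. Let $n_J$ be the number of these $T_2$ slots in which some member of $J$ is heard.

A candidate solution that is wrong exactly for the clients in $J$ satisfies all received equations with probability $q^{-n_J}$. The error probability is thus at most $\sum_Jq^{d_J-n_J}$. By the law of large numbers, it vanishes if every $\mathbb E\,n_J$ exceeds $\mathbb E\,d_J$ by a positive multiple of $d$.

For Theorem 3, we may assume that the claimed capacity is positive. Up to $o(d)$ terms, the first step takes $d/p$ slots and leaves clients 1 and 2 owing $dp_2/p$ and $dp_1/p$ coordinates. It suffices that

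$$\frac{T_2}d>\max\Big\{\frac{p_2}{p(p_1+p_{12})},\;\frac{p_1}{p(p_2+p_{12})},\;\frac s{p^2}\Big\}.$$

Adding $1/p$ to this maximum gives the reciprocal of the claimed capacity.

For Theorem 4, the first step takes $d$ slots and leaves each client owing $\eta d/K$ coordinates on average. We have $n_J=T_2$ for $|J|\ge2$, and $\mathbb E\,n_{\{k\}}=(1-\eta/K)T_2\ge T_2/K$. Any fixed ratio $T_2/d>\eta$ therefore suffices, which achieves $1/(1+\eta)$. ∎

## References

[1] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[2] B. Nazer and M. Gastpar, "The case for structured random codes in network capacity theorems," arXiv:0802.0342, 2008.

[3] Z. Shaban, N. Shah, and R. Prasad, "Noise resilient over-the-air federated learning in heterogeneous wireless networks," arXiv:2503.19549, 2025.

[4] A. Khisti, B. Hern, and K. Narayanan, "On modulo-sum computation over an erasure multiple access channel," *IEEE Trans. Inf. Theory*, 2013; arXiv:1206.3138.

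[5] Y. Dong, H. Sun, and S. A. Jafar, "Degrees of freedom of over-the-air computation over a MIMO Gaussian network with two transmitters and two receivers," arXiv:2606.06770, 2026.

[6] H. Sun, "Capacity meets the four subspace problem: Distributed linear computation and the cross-ratio," arXiv:2610.42023, 2026.

[7] C. S. Vaze and M. K. Varanasi, "The degrees of freedom region and interference alignment for the MIMO interference channel with delayed CSIT," *IEEE Trans. Inf. Theory*, 2012.

[8] A. Vahid, M. A. Maddah-Ali, and A. S. Avestimehr, "Capacity results for binary fading interference channels with delayed CSIT," *IEEE Trans. Inf. Theory*, 2014.

[9] M. A. Maddah-Ali and D. Tse, "Completely stale transmitter channel state information is still very useful," *IEEE Trans. Inf. Theory*, 2012.

[10] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

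[11] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Information and Control*, 1978.
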